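# Metric entropy and random projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two-sided estimates for the covering numbers of the image of an arbitrary bounded set $T\subset\mathbb R^n$ under a $k\times n$ gaussian matrix. They involve one metric parameter $v_k(T,\varepsilon)$, of majorizing measure type, and do not depend on $n$. Whenever $v_k(T,\varepsilon)\le e^k\varepsilon$, the $k$-th root of the covering number at scale $\varepsilon\sqrt k$ is, with high probability, equivalent to $v_k(T,\varepsilon)/\varepsilon$ up to absolute constants. For subsets of the sphere and $e^{-k}\le\varepsilon\le1$, we show that the normalized projection is unlikely to shrink any point of $T$ below length $\varepsilon$ if the parameter is below one absolute constant, and is likely to shrink some point to length at most $\varepsilon$ if it is above another. This is a Johnson-Lindenstrauss theorem, with a converse, for dimensions below the squared gaussian width.

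## 1 Introduction

This article studies what a random projection does to a set when the target dimension is too small for an almost isometric embedding. Let $\Gamma$ be a $k\times n$ *gaussian matrix*, meaning that its entries are independent standard gaussian variables, and let $T\subset\mathbb R^n$ be bounded and nonempty. We ask how large $\Gamma T$ is and, when $T\subset S^{n-1}$, how close it comes to the origin.

The second question is about embeddings. If $T$ is the set of normalized differences of a set $A$, then the bi-Lipschitz distortion of $\Gamma$ on $A$ is $\sup_T|\Gamma t|/\inf_T|\Gamma t|$. The numerator is typically of order $\sqrt k+w(T)$, where $w(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$ is the gaussian width. By the majorizing measures theorem [17], $w(T)$ is equivalent to the metric parameter $\gamma_2(T)$. For large $k$ the denominator is described by the following refinement of the Johnson-Lindenstrauss Lemma [10].

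**Theorem 1.1** [6, 11] *If $T\subset S^{n-1}$, $0<\delta<1$ and $k\ge C(1+w(T)^2)/\delta^2$, then with probability at least $1/2$, all $t\in T$ satisfy $(1-\delta)\sqrt k\le|\Gamma t|\le(1+\delta)\sqrt k$.*

This is due to Gordon. Klartag and Mendelson [11], who were looking for a complexity parameter sharper than cardinality, extended it to subgaussian matrices. Further extensions appear in [4, 16, 2].

For $k\ll w(T)^2$ the width no longer determines the answer. A spherically convex set then typically meets the kernel of $\Gamma$ [1]. A finite set of the same width almost surely does not, and Matoušek [13] bounded the resulting distortion in terms of cardinality.

The size of $\Gamma T$ presents a similar difficulty. When $n$ is fixed, it is the subject of the classical projection theorems [14, 5]. These fail in infinite dimensions [9], and for irregular gaussian processes the usual covering and capacity bounds need not match [7]. For convex sets, Mourtada [15] estimated the sum of the intrinsic volumes by means of local widths and covering numbers.

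We shall answer both questions for arbitrary sets, in the ranges stated below, by means of one parameter. Call $R:[0,\infty)\to\mathbb R$ an *$\varepsilon$-profile* if it is continuous, concave and nondecreasing, and $R(0)=\varepsilon$. Its right derivative is denoted by $R'$.

**Definition 1.2** Let $v_k(T,\varepsilon)$ be the supremum of all $v$ with the following property. There is a finitely supported probability measure $\mu$ on $T$ such that every $t$ in its support has an $\varepsilon$-profile $R$ with

$$\mu(B(t,r))^{1/k}\le\frac{R(r)}{v}\,e^{-R'(r)^2}\qquad\text{for all }r>0.\tag{1}$$

Here is the idea behind (1). If a piece of $T$ of diameter $r$ is spread over a ball of radius $R(r)\sqrt k$, it accounts for a fraction $(R(r)/v)^k$ of an image of volume $v^k$. To spread it that far, $\Gamma/\sqrt k$ has to stretch increments of length $r$ by the factor $R'(r)$. Only a proportion of about $\exp(-kR'(r)^2)$ of the increments are stretched that much. A similar competition between entropy and energy occurs in Derrida's model [3].

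Write $N(A,r)$ for the least number of Euclidean balls of radius $r$ that cover $A$. By a *$\psi_2$ operator with constant $\beta$* we mean a matrix with independent rows $X_i$ such that $\mathbb E\exp(\langle X_i,x\rangle^2/\beta^2)\le2$ for all unit vectors $x$.

**Theorem 1.3** *There are absolute constants $c,C>0$ with the following property. Let $T\subset\mathbb R^n$ be bounded and nonempty, let $k\ge1$, $\varepsilon>0$ and $v=v_k(T,\varepsilon)$, and let $\Gamma$ be a $k\times n$ gaussian matrix. With probability at least $1-e^{-k}$,*

$$c^k\Big(\frac v\varepsilon\Big)^{k-C}\le N(\Gamma T,\varepsilon\sqrt k)\le C^k\Big(\frac v\varepsilon\Big)^{k+1}.$$

*The upper bound holds for every $\psi_2$ operator, with $C$ depending on $\beta$.*

In particular, if $v\le e^k\varepsilon$, then with that probability

$$N(\Gamma T,\varepsilon\sqrt k)^{1/k}\sim\frac v\varepsilon,\qquad \operatorname{vol}\big(\Gamma T+\varepsilon\sqrt k\,B_2^k\big)^{1/k}\sim v.$$

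Both bounds refer to the same dimension $k$. This matters, since replacing $k$ by $2k$ may replace $v/\varepsilon$ by its square root. The theorem is a high-dimensional one, in that its lower bound is empty for $k\le C$.

Our main application concerns embeddings.

**Theorem 1.4** *There are absolute constants $c,C>0$ with the following property. Let $T\subset S^{n-1}$ be nonempty, let $e^{-k}\le\varepsilon\le1$, and let $\Gamma$ be a $k\times n$ gaussian matrix.*

1. *If $v_k(T,\varepsilon)\le c$, then $\inf_T|\Gamma t|\ge\varepsilon\sqrt k$ with probability at least $1-e^{-k}$.*
2. *If $v_k(T,\varepsilon)\ge C$, then $\inf_T|\Gamma t|\le\varepsilon\sqrt k$ with probability at least $1-e^{-\sqrt k}$.*

The function $v_k(T,\cdot)$ is nondecreasing. Thus, within the stated range, $\inf_T|\Gamma t|/\sqrt k$ lies between the scales at which this function crosses the levels $c$ and $C$. These scales are comparable if the function grows at least like a fixed power between them. The theorem does not decide what happens while $c<v_k(T,\varepsilon)<C$.

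Since $v_k$ depends only on distances, Theorem 1.3 yields a comparison principle. It does for the entropy of images what the theorems of Slepian and Talagrand do for suprema.

**Corollary 1.5** *Let $T$ be bounded with $v_k(T,\varepsilon)\le e^k\varepsilon$, and let $\varphi:T\to\mathbb R^{n'}$ be $1$-Lipschitz. Let $\Gamma$ be a $k\times n$ gaussian matrix and $\Gamma'$ a $k\times n'$ $\psi_2$ operator. With probability at least $1-2e^{-k}$,*

$$N(\Gamma'\varphi(T),\varepsilon\sqrt k)\le C(\beta)^kN(\Gamma T,\varepsilon\sqrt k).$$

As a concrete instance of Theorem 1.4, we find the order of the least singular value on sparse vectors when there are too few rows for a restricted isometry.

**Corollary 1.6** *Let $s\ge2$, $k\ge2s$ and $C\le(n/s)^{s/k}\le e^{k/2}$. Let $T$ consist of the unit vectors in $\mathbb R^n$ with at most $s$ nonzero coordinates, and let $\Gamma$ be a $k\times n$ gaussian matrix. With probability at least $1-2e^{-\sqrt k}$,*

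$$\inf_{t\in T}|\Gamma t|\sim\sqrt k\,(s/n)^{s/(k-s+1)}.$$

A word on notation. The Euclidean norm is $|\cdot|$, balls are closed, and $\#A$ is the cardinality of $A$. The letters $c,C$ stand for positive constants that may differ at each occurrence, and they are absolute unless a dependence is indicated. We write $a\sim b$ for $cb\le a\le Cb$.

## 2 Generic chaining

Besides gaussian concentration, we use two lower bounds from the theory of gaussian processes. They can be found in Section 2.10 and Sections 3.3–3.4 of [17].

**Theorem 2.1** [17] *There is an absolute constant $c_0>0$ such that:*

1. *If $x_1,\dots,x_N$ are at mutual distances at least $r$, and $A_l\subset B(x_l,c_0r)$ are finite and nonempty, then $w(\bigcup_lA_l)\ge c_0r\sqrt{\log N}+\min_lw(A_l)$.*
2. *If $\nu$ is a probability measure on a finite set $A$, then*
$$w(A)\ge c_0\min_{t\in A}\int_0^\infty\sqrt{\log\big(1/\nu(B(t,r))\big)}\,dr.$$

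Both converse statements of the introduction come from the next proposition. It selects a point of $T$, depending on the matrix, whose image is well spread even after the matrix is fixed.

**Proposition 2.2** *Let $K\ge1$ and $0<\varepsilon\le U$. Let $\Phi:(0,\infty)\to(0,1]$ be nondecreasing, with $\Phi(U)=1$ and $\Phi(x)/x^K$ nonincreasing. Let $\mu$ be a probability measure with finite support $T\subset\mathbb R^n$. Assume that each $t\in T$ has an $\varepsilon$-profile $R_t$ such that*

$$\mu(B(t,r))\le\Phi(R_t(r))\,e^{-KR_t'(r)^2}\tag{2}$$

*whenever $r>0$ and $R_t(r)<U$. Let $M$ be a $K\times n$ gaussian matrix.*

*Then there is a random point $t\in T$ such that two copies $t,t'$, conditionally independent given $M$, satisfy*

$$\Pr\big(|M(t-t')|\le\delta\sqrt K\big)\le C^K(U/\varepsilon)^C\,\Phi(\delta)\qquad\text{for all }\delta\ge\varepsilon.\tag{3}$$

*If moreover $T\subset S^{n-1}$, $U=1$ and $K\ge3$, then $\sqrt K/10\le|Mt|\le C\sqrt K$ with probability at least $1-2e^{-K}$.*

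Since $\Phi(\delta)\ge(\varepsilon/U)^K$, the assertion is trivial for $K\le2$. We assume from now on that $K\ge3$.

Fix a power of two $\Lambda\ge\max\{16,5/c_0\}$. Let $J\ge0$ be the least integer with $\varepsilon\Lambda^J\ge U$, and put

$$r_j=\varepsilon\Lambda^{J-j},\qquad p=K+J\log\Lambda.$$

Factors of the form $e^{Cp}$ are admissible in (3).

The point $t$ will maximize a random linear functional over a random subset of $T$. That subset must be locally wide, and yet two independent copies of it should rarely come close to each other.

**Lemma 2.3** *There are a random nonempty set $S\subset T$ with $w(S)\le U\sqrt K+C\operatorname{diam}T$, and a deterministic set of integers $I$ with no two consecutive elements, such that the following holds. For each $j\in\{1,\dots,J\}\setminus I$ there is a number $W_j\in[0,U\sqrt K]$ for which:*

1. *$S$ is a union of sets, called $j$-clusters, of diameter at most $10r_j$ and width at least $W_j$.*
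2. *For two independent copies of $S$, the expected number of pairs of $j$-clusters, one from each copy, at distance at most $r_j$ is at most $e^{Cp}\Phi(r_j)\omega_j^K$. Here $\omega_j=\max\{1,W_j/(r_j\sqrt K)\}$.*

**Proof.** *Step 1: a regular subset.* Replace $R_t$ by $\min\{R_t,U\}$, so that (2) holds for all $r>0$. Classify the points of $T$ by the monotone sequence $(\lfloor\log_2(R_t(r_j)/\varepsilon)\rfloor)_{j=0}^J$, and keep the class of largest measure. Let $R_j$ be the maximum of $R_t(r_j)$ over that class. The numbers $b_j=-\log\Phi(R_j)$ are nondecreasing in $j$. By (2) and concavity, on this class

$$m_j(t):=\min_{j\le l\le J}\Big(\log\frac1{\mu(B(t,r_l))}-b_l\Big)\ge KR_t'(r_j)^2.$$

Let $s_j(t)$ be the largest number of the form $2^ip$ in $[p,\Lambda^{2J}p]$ that does not exceed $\max\{p,m_j(t)\}$. Classify again, by the nondecreasing sequence $(s_j(t))_{j=0}^J$, and let $T'$ be the class of largest measure. Counting monotone sequences gives

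$$\mu(T')\ge4^{-J-1}\Lambda^{-3J}\ge e^{-4p}.$$

Write $s_j$ for the common value of $s_j(t)$ on $T'$. Then

$$\mu(B(t,r_j))\le e^{-b_j-s_j+p}\qquad(t\in T'),\tag{4}$$

and $m_j(t)<2s_j$ unless $s_j$ has the maximal value $\Lambda^{2J}p$.

Put $x_j=r_j\sqrt{s_j}$ for $j\le J$, and $x_{J+1}=\sqrt KR_J$. If $s_J$ is maximal, then $x_J\ge U\sqrt K$. If it is not, then $\sqrt KR_t'(r_l)\le\sqrt{2s_l}$ for all $l\le J$ and $t\in T'$, and we may integrate $R_t'$. In both cases

$$\sqrt KR_{j-1}\le C\sum_{l=j}^{J+1}x_l\qquad(1\le j\le J).\tag{5}$$

*Step 2: the branching levels.* Call $i\in\{1,\dots,J\}$ a *jump* if $s_i\ge\Lambda s_{i-1}$. Call $J+1$ a jump if $x_{J+1}\ge\Lambda x_J$. At every jump $i$,

$$\mu(B(t,r_{i-1}))\ge e^{-b_{i-1}-2s_{i-1}}\qquad(t\in T').\tag{6}$$

Indeed, for $i\le J$ we have $m_{i-1}(t)<2s_{i-1}<s_i\le m_i(t)$, so the minimum defining $m_{i-1}(t)$ is attained at $l=i-1$. For $i=J+1$ we have $x_J<U\sqrt K$, so $s_J$ is not maximal and $m_J(t)<2s_J$.

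Go through the jumps in order of decreasing $x_i$, and put a jump into $I$ unless one of its two neighbours is already there. Every jump $l$ then has some $i\in I$ with $|i-l|\le1$ and $x_i\ge x_l$. If $l\le J$ is not a jump, then $x_l\le x_{l-1}/4$. If $J+1$ is not a jump, then $x_{J+1}\le\Lambda x_J$. So (5) implies

$$\sqrt KR_{j-1}\le C\Big(x_{j-1}+\sum_{i\in I,\ i>j}x_i\Big)\qquad(j\in\{1,\dots,J\}\setminus I).\tag{7}$$

For $i\in I$, take a maximal subset of $T'$ with mutual distances greater than $2r_{i-1}$. It induces a partition $\mathcal A_i$ of $T'$ into cells of diameter at most $4r_{i-1}$. By (6), $\#\mathcal A_i\le e^{b_{i-1}+2s_{i-1}}$.

Repeatedly delete any cell, of any $\mathcal A_i$, whose remaining mass is less than $\mu(T')/(2(J+1)\#\mathcal A_i)$. At most half of the mass of $T'$ is deleted. Let $\nu$ be the normalized restriction of $\mu$ to what remains, and restrict the cells to this set. Every nonempty cell $A\in\mathcal A_i$ now satisfies

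$$\mu(A)\ge e^{-b_{i-1}-7s_{i-1}}.\tag{8}$$

*Step 3: a random tree.* We build a tree with levels $0,\dots,J+1$, whose nodes are placed at points of $T'$. The root has law $\nu$. A node $x$ of level $i-1$ has the following children:

- If $i\notin I$, one child placed at $x$.
- If $i\in I$ and $i\le J$, $\lfloor e^{s_i/16}\rfloor$ children, drawn independently from $\nu$ conditioned on the cell of $\mathcal A_i$ that contains $x$.
- If $i=J+1\in I$, one child at each point of that cell.

Every node of level at most $J$ has law $\nu$. Along the jumps, $s_i$ grows by a factor of at least $16$. Hence there are at most $e^{s_j/15}$ nodes of level $j\le J$.

Let $i\in I$, $i\le J$. By (4) and (8), two given siblings of level $i$ are within distance $r_i$ with probability at most $e^{-s_i+8s_{i-1}}\le e^{-s_i/2}$. The probability that this happens anywhere in the tree is at most $\sum_{i\in I,\,i\le J}e^{-s_i/3}\le1/2$. We condition on the event that it does not happen.

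The *cluster* of a node is the set of positions of the leaves below it. For a node of level $j$, it lies within $5r_j$ of the node. We claim that its width is at least $c\sum_{i\in I,\,i>j}x_i$.

Suppose first that $J+1\in I$, and let $A\in\mathcal A_{J+1}$. By (2) and (8), for $t\in A$ and $r\le\varepsilon=r_J$,

$$\log\big(1/\nu(B(t,r)\mid A)\big)\ge KR_t'(r)^2-7s_J.$$

Theorem 2.1(2) gives

$$w(A)\ge c_0\big(\sqrt K(R_J/2-\varepsilon)-\sqrt7\,x_J\big)\ge c_0(x_{J+1}/2-4x_J)\ge c_0x_{J+1}/4.$$

Now let $i\in I$, $i\le J$. Siblings of level $i$ are $r_i$-separated. Because $i+1\notin I$, their clusters lie within $5r_i/\Lambda\le c_0r_i$ of them. By Theorem 2.1(1), passing to their parent adds at least $cx_i$ to the least of their widths. The claim follows by induction from the leaves.

*Step 4: the set $S$.* If the cluster of the root has width less than $U\sqrt K$, let $S$ be that cluster. Otherwise take a deepest node whose cluster has width at least $U\sqrt K$. Let $S$ be a minimal union of clusters of its children that has width at least $U\sqrt K$. Then $S$ is a union of two sets of width less than $U\sqrt K$. Gaussian concentration gives $w(S)\le U\sqrt K+C\operatorname{diam}T$.

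For each $j$, either $S$ is a union of full clusters of level $j$, or $S$ lies in one such cluster and has width at least $U\sqrt K$. In the second case we regard $S$ as its only $j$-cluster. Thus (1) of the lemma holds with

$$W_j=\min\Big\{U\sqrt K,\ c\sum_{i\in I,\ i>j}x_i\Big\}.$$

Let $j\notin I$ and write $s=s_{j-1}$. There are at most $e^{s/15}$ nodes of level $j$. If two $j$-clusters are within $r_j$ of each other, their nodes are within $11r_j\le r_{j-1}$. The conditioning in Step 3 costs a factor of at most $2$ for each copy. By (4), the expected number of such pairs is at most

$$4e^{2s/15}\cdot2e^{4p}\cdot e^{-b_{j-1}-s+p}\le e^{Cp}\Phi(R_{j-1})e^{-s/2}.$$

By (7), and since $R_{j-1}\le U$ and $s\ge K$, we have $R_{j-1}/r_j\le C\omega_j\sqrt{s/K}$. Therefore

$$\Phi(R_{j-1})\le C^K\Phi(r_j)\,\omega_j^K(s/K)^{K/2}.$$

It remains to note that $(s/K)^{K/2}\le e^{s/2}$. ∎

The second lemma shows that maximizers over wide sets have distant images, even when the sets themselves are close. Let $u,u'$ be independent uniform points of $S^{K-1}$, independent of $M$, and put $z=(u-u')/|u-u'|$.

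**Lemma 2.4** *Let $A,A'$ be finite sets of width at least $W>0$, with $\operatorname{diam}(A\cup A')\le r$. Let $t$ maximize $\langle u,M\cdot\rangle$ on $A$, and let $t'$ maximize $\langle u',M\cdot\rangle$ on $A'$. Then*

$$\Pr\big(\langle z,M(t-t')\rangle\le r\sqrt K\big)\le C^K\big(r\sqrt K/W\big)^{K-1}.$$

**Proof.** Condition on $u,u'$, put $\tau=|u-u'|/2$, and fix $a\in A$. We have $z=\tau u+\sqrt{1-\tau^2}\,u_\perp$ for a unit vector $u_\perp$ orthogonal to $u$. Hence

$$\langle z,M(t-a)\rangle=\tau\max_{x\in A}\langle M^Tu,x-a\rangle+\sqrt{1-\tau^2}\,\langle M^Tu_\perp,t-a\rangle.$$

The maximum is an $r$-Lipschitz function of $M^Tu$, with mean at least $W$. The vector $M^Tu_\perp$ is independent of $t$. So the expression exceeds $\tau W-2\lambda r$ with probability at least $1-2e^{-\lambda^2/2}$. The same holds for $\langle-z,M(t'-a)\rangle$.

Take $\lambda=\tau W/(4r)$ and add the two inequalities. If $\tau W\ge r\sqrt K$, the conditional probability in question is at most $4\exp(-\tau^2W^2/32r^2)$. For every $\tau$ it is at most $e^K$ times this quantity. Since $\Pr(\tau\le x)\le(2x)^{K-1}$, integration over $\tau$ completes the proof. ∎

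**Proof of Proposition 2.2.** Let $S,S'$ be independent copies of the set of Lemma 2.3, independent of $M,u,u'$. Let $t$ maximize $\langle u,M\cdot\rangle$ on $S$, and let $t'$ maximize $\langle u',M\cdot\rangle$ on $S'$. The maximizers are almost surely unique. Consider the events

$$E(\delta)=\big\{|t-t'|\le\delta,\ \ \langle z,M(t-t')\rangle\le\delta\sqrt K\big\}.$$

A maximizer over $S$ is also the maximizer over any cluster that contains it. For $j\in\{1,\dots,J\}\setminus I$, apply Lemma 2.4 with $r=21r_j$ to every pair of $j$-clusters at distance at most $r_j$. If $\omega_j=1$, use the trivial bound instead. Since $\omega_j\le e^p$, we get

$$\Pr(E(r_j))\le e^{Cp}\Phi(r_j)\,\omega_j\le e^{Cp}\Phi(r_j).$$

The events $E(\delta)$ increase with $\delta$. The set $I$ has no two consecutive elements, $\Phi(\Lambda x)\le\Lambda^K\Phi(x)$, and $\Phi(r_0)=1$. It follows that $\Pr(E(\delta))\le e^{Cp}\Phi(\delta)$ for every $\delta\ge\varepsilon$.

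Now condition on $S,S',u,u',M^Tu$ and $M^Tu'$. This determines $t$, $t'$ and all the events $E(\delta)$. The component of $M(t-t')$ orthogonal to $u$ and $u'$ is $|t-t'|$ times a standard gaussian vector in dimension $K-2$. If $|t-t'|>2^{l-1}\delta$, its norm is at most $\delta\sqrt K$ with probability at most $(C2^{-l})^{K-2}$.

Let $l_0\ge0$ be the least integer with $2^{l_0}\delta\ge U$. Splitting according to the dyadic size of $|t-t'|$, we obtain

$$\Pr\big(|M(t-t')|\le\delta\sqrt K\big)\le e^{Cp}\sum_{l=0}^{l_0}\Phi(2^l\delta)\,2^{-l(K-2)}\le e^{Cp}4^{l_0}\Phi(\delta).$$

The last term of the sum also covers $|t-t'|>2^{l_0}\delta$, because $\Phi(2^{l_0}\delta)=1$. This proves (3).

For the final assertion, $\langle u,Mt\rangle=\max_S\langle M^Tu,\cdot\rangle$ is, given $S$, a $1$-Lipschitz function of a gaussian vector, with mean in $[0,C\sqrt K]$. The component of $Mt$ orthogonal to $u$ is a standard gaussian vector in dimension $K-1$. The usual tail and small ball estimates give the result. ∎

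## 3 Covering numbers

For the upper bound we need one measure that works at every point of $T$. The following fixed point argument is modelled on the duality for majorizing measures; compare [17, Section 3.4].

**Lemma 3.1** *Let $T$ be finite and $v>v_k(T,\varepsilon)$. There is a probability measure $\mu$ on $T$ such that, for every $t\in T$ and every $\varepsilon$-profile $R$, inequality (1) fails for some $r>0$.*

**Proof.** Put

$$V(\mu,t)=\sup_R\inf_{r>0}R(r)e^{-R'(r)^2}\mu(B(t,r))^{-1/k}.$$

This function is finite and continuous in $\mu$ wherever $\mu(\{t\})>0$. So the sets

$$O_t=\{\mu:\ \mu(\{t\})>0,\ V(\mu,t)<v\}$$

are open in the simplex of probability measures on $T$. By Definition 1.2 they cover it.

A partition of unity subordinate to this cover is a continuous map of the simplex to itself that sends every face into itself. By Brouwer's theorem such a map is onto. Any preimage of the barycenter belongs to all the sets $O_t$. ∎

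**Lemma 3.2** *Let $T$ be finite and $v>v_k(T,\varepsilon)$. For a $\psi_2$ operator $\Gamma$ with $k$ rows,*

$$\mathbb E\,N(\Gamma T,\varepsilon\sqrt k)\le C(\beta)^k(v/\varepsilon)^k\log^2(ev/\varepsilon).$$

*If $\Gamma$ is gaussian and $T\subset S^{n-1}$, then*

$$\Pr\big(\min_T|\Gamma t|\le\varepsilon\sqrt k\big)\le(Cv)^k\log^2(ev/\varepsilon).$$

**Proof.** Constants in this proof may depend on $\beta$. The constant profile shows that $v>\varepsilon$. Take $\mu$ from Lemma 3.1, put $r_j=12v\,4^{-j}$, and let $J$ be the least integer with $r_J\le\varepsilon$.

*The chains.* For each $j\ge0$, go through $T$ in order of decreasing $\mu(B(t,r_j))$. Keep a point if it is farther than $2r_j$ from all points kept earlier. We obtain a set $T_j$, whose elements we call nodes of level $j$. Their weights $q(a)=\mu(B(a,r_j))$ have sum at most $1$. Each $t\in T$ has a node $\pi_j(t)\in T_j$ within $2r_j$ of it, of weight at least $\mu(B(t,r_j))$.

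For all large $j$ we have $T_j=T$. Put $t_j=t$ for these $j$, and define $t_j=\pi_j(t_{j+1})$ for the others. Then $|t-t_{j+1}|\le2r_j/3$, and hence

$$q(t_j)\ge\mu(B(t,r_{j+1})).\tag{9}$$

For a node $a$ of level $j\ge1$ set

$$\xi(a)=\frac{|\Gamma(a-\pi_{j-1}(a))|}{16\beta r_j\sqrt k}-(j-J)_+.$$

Since $|a-\pi_{j-1}(a)|\le8r_j$, the $\psi_2$ assumption gives

$$\mathbb E\,e^{2k\xi(a)^2}1_{\{\xi(a)>1\}}\le C^ke^{-(j-J)_+}.\tag{10}$$

Let $y(a)$ be the maximum of $1$ and the values of $\xi$ at $a$ and at its ancestors. Define

$$\rho(a)=\begin{cases}v\,q(a)^{1/k}e^{2y(a)^2}&\text{if }j\le J,\\ v\,q(a)^{1/k}e^{2\xi(a)^2}1_{\{\xi(a)>1\}}&\text{if }j>J.\end{cases}$$

Summing over the nodes of all levels and using (10), we find

$$\mathbb E\sum_a\rho(a)^k\le(Cv)^k(J+1)^2.\tag{11}$$

*Where to stop a chain.* We claim that for each $t\in T$ there is a node $a$ with

$$\varepsilon\sqrt k+|\Gamma(t-a)|\le C\sqrt k\,\rho(a).\tag{12}$$

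The sequence $y_j=y(t_j)$ is nondecreasing and eventually constant. Let $R$ be the $\varepsilon$-profile with slope $y_j$ on $[r_{j+2},r_{j+1})$ for $j\ge0$, and slope $1$ on $[r_1,\infty)$. By Lemma 3.1, (1) fails at some $r$. Since $r_1>ev$, we have $r\in[r_{j+2},r_{j+1})$ for some $j\ge0$. Thus

$$\varepsilon+\tfrac3{16}\sum_{i>j}r_iy_i\le R(r)\le v\,e^{y_j^2}\mu(B(t,r))^{1/k}.$$

On the other hand,

$$|\Gamma(t-t_j)|\le C\sqrt k\sum_{i>j}r_i\big(y_i+(i-J)_+\big)\le C\sqrt k\,R(r).$$

If $j\le J$, then (9) gives (12) with $a=t_j$.

If $j>J$, let $l$ be the least index in $[J,j]$ with $y_l=y_j$. Either $l=J$ or $y_l=\xi(t_l)>1$. Moreover $|\Gamma(t_j-t_l)|\le C\sqrt k\,\varepsilon y_j$. Using (9) and $ye^{y^2}\le e^{2y^2}$, we get (12) with $a=t_l$.

*Conclusion.* By (12), $\Gamma T$ is covered by those balls $B(\Gamma a,C\sqrt k\rho(a))$ whose radius is at least $\varepsilon\sqrt k$. Each of them is covered by $(C\rho(a)/\varepsilon)^k$ balls of radius $\varepsilon\sqrt k$. The first assertion follows from (11).

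For the second, if $|\Gamma t|\le\varepsilon\sqrt k$, then $|\Gamma a|\le C\sqrt k\rho(a)$ for some node $a$. Fix $a$, and let $P$ be the orthogonal projection onto $a^\perp$. Define $\rho^*(a)$ in the same way as $\rho(a)$, replacing each increment $|\Gamma x|$ by $|\Gamma Px|+\sqrt k|x|$.

The variable $\rho^*(a)$ is independent of $\Gamma a$, and it dominates $\rho(a)$ when $|\Gamma a|\le\sqrt k$. Estimates (10) and (11) remain valid for it. By Markov's inequality and the bound $\Pr(|\Gamma a|\le x\sqrt k)\le(Cx)^k$,

$$\Pr\big(|\Gamma a|\le C\sqrt k\rho(a)\big)\le\Pr\big(C\rho(a)>1\big)+\Pr\big(|\Gamma a|\le C\sqrt k\rho^*(a)\big)\le C^k\,\mathbb E\big(\rho(a)^k+\rho^*(a)^k\big).$$

Summing over $a$ completes the proof. ∎

**Proof of Theorem 1.3.** We first note that $v$ is finite. Suppose that (1) holds with a value $v'\ge\varepsilon$. We may truncate the profiles at $v'$, and each of them reaches $v'$ once its ball contains $T$. Theorem 2.1(2) then gives $v'\le\varepsilon+Cw(T)/\sqrt k$.

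For the lower bound, choose such a $v'$ with $v'\ge v/2$. Apply Proposition 2.2 with $M=\Gamma$, $K=k$, $U=v'$ and $\Phi(x)=\min\{1,(x/v')^k\}$. By the Cauchy-Schwarz inequality,

$$\frac1{N(\Gamma T,\varepsilon\sqrt k)}\le\Pr\big(|\Gamma(t-t')|\le2\varepsilon\sqrt k\ \big|\ \Gamma\big).$$

By (3), the right-hand side has mean at most $C^k(\varepsilon/v)^{k-C}$. Markov's inequality gives the lower bound.

For the upper bound, apply Lemma 3.2, with $2v$ in place of $v$, to an increasing sequence of finite sets whose union is dense in $T$. In $\mathbb R^k$, packing and covering numbers at the same scale differ by a factor of at most $C^k$. Monotone convergence therefore gives $\mathbb EN(\Gamma T,\varepsilon\sqrt k)\le C^k(v/\varepsilon)^{k+1}$. Apply Markov's inequality again. ∎

**Proof of Corollary 1.5.** Lift a finitely supported measure from $\varphi(T)$ to $T$ by choosing one preimage of each atom. The measures of balls centered at the atoms do not increase. Hence $v_k(\varphi(T),\varepsilon)\le v_k(T,\varepsilon)$, and Theorem 1.3 applies. ∎

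**Remark.** The factor $e^{-R'(r)^2}$ in (1) already matters for $T=\{e_1,\dots,e_n\}$. Let $a=(\log n)/k$ be large, and put $\varepsilon=\sqrt a\,e^{-a}$. Cardinality and width both bound $v$ by $C\sqrt a$, but in fact $v\sim\sqrt{\log a}$.

Indeed, at an atom of mass at least $1/n$, (1) gives $R'(0+)^2\le\log(\sqrt a/v)$ and $v\le R(\sqrt2)$. Thus $v\le C\sqrt{\log a}$. The uniform measure and the profile $R(r)=\varepsilon+\frac12\sqrt{\log a}\,\min\{r,\sqrt2\}$ give the reverse inequality.

## 4 Applications to random embeddings

A large image need not come near a prescribed point, so the second part of Theorem 1.4 requires a further argument. We impose the constraints one row at a time, as is done for the perceptron in [18] and for sections of the sphere in [12].

Fix $\delta_0\in(0,1)$. In the next two lemmas the constants may depend on $\delta_0$. Let $0<\eta\le\delta_0$, let $\nu$ be a probability measure on the unit ball of a Euclidean space, and put

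$$I_j(\nu)=\iint_{|x-x'|\le\delta_0}\max\{\eta,|x-x'|\}^{-j}\,d\nu(x)\,d\nu(x').$$

Below, $g,g_i$ are standard gaussian vectors in that space, and $\zeta,\zeta_i$ are standard gaussian variables. All of them are independent.

**Lemma 4.1** *Let $h(y)=(2\eta)^{-1}\nu\{x:|\langle g,x\rangle-y|\le\eta\}$. If $\ell\ge1$ is an integer and $I_1(\nu)\le e^{-18\ell^2}$, then*

$$\Pr\big(h(\zeta)\le e^{-5\ell^2}\big)\le Ce^{-c\ell}.$$

**Proof.** We may assume that $\ell$ is large. The function $h$ is a random probability density on $\mathbb R$, and

$$\mathbb E|\hat h(\xi)|^2=\frac{\sin^2\eta\xi}{(\eta\xi)^2}\iint e^{-\xi^2|x-x'|^2/2}\,d\nu\,d\nu\le e^{-\delta_0^2\xi^2/2}+q(\xi).$$

Here $q$ is the contribution of the pairs with $|x-x'|\le\delta_0$, and $\int q\le\pi I_1(\nu)$.

Write $h=h_1+h_2$, where $h_1$ contains the frequencies $|\xi|\le6\ell/\delta_0$. Plancherel's theorem and Fourier inversion give

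$$\mathbb E\|h_2\|_2^2\le Ce^{-18\ell^2},\qquad\mathbb E\|h_1^{(\ell)}\|_\infty\le(C\sqrt\ell)^\ell.$$

Choose a large constant $A$, and put $Q=\sqrt\ell/(4eA)$. By Markov's inequality, outside an event of probability $Ce^{-c\ell}$ we have

$$\|h_1^{(\ell)}\|_\infty\le(A\sqrt\ell)^\ell,\qquad\|h_2\|_2\le e^{-\ell^2},\qquad\int_{-Q}^Qh\ge\tfrac12.$$

In that case $\max_{[-Q,Q]}h_1\ge1/(8Q)$.

We claim that the set $\{y\in[-Q,Q]:|h_1(y)|\le2e^{-5\ell^2}\}$ then has measure at most $e^{-\ell}$. This is the classical interpolation argument for sublevel sets. If the measure were larger, the set would contain $\ell$ points at mutual distances at least $e^{-2\ell}$. Lagrange interpolation at these points would give

$$\max_{[-Q,Q]}|h_1|\le2\ell e^{-5\ell^2}(2Qe^{2\ell})^\ell+\frac{(2QA\sqrt\ell)^\ell}{\ell!}\le2\cdot2^{-\ell},$$

which is a contradiction for large $\ell$.

Finally, $\Pr(|\zeta|>Q)\le Ce^{-c\ell}$ and $\Pr(|h_2(\zeta)|>e^{-5\ell^2})\le Ce^{-8\ell^2}$. Since $\zeta$ has a bounded density, the lemma follows. ∎

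**Lemma 4.2** *There is $m_0=m_0(\delta_0)$ with the following property. If $I_k(\nu)\le e^{-m_0k}$, then with probability at least $1-\frac12e^{-\sqrt k}$ the set*

$$\{x:\ |\langle g_i,x\rangle-\zeta_i|\le\eta\ \text{ for all }i\le k\}$$

*has positive $\nu$-measure.*

**Proof.** Let $F_j$ be the set defined by the first $j$ constraints. Put $Z_j=(2\eta)^{-j}\nu(F_j)$ and $D_j=(2\eta)^{-2j}I_1(\nu|_{F_j})$, where the restriction is not normalized.

Two points $x,x'$ both satisfy a given constraint with probability at most $(2\eta)^2/\max\{\eta,|x-x'|\}$. Hence $\mathbb ED_j\le I_{j+1}(\nu)\le I_k(\nu)$ for $j<k$. With probability at least $1-ke^{-m_0k/2}$, all these $D_j$ are at most $e^{-m_0k/2}$.

Put $N=m_0k/12$. If $Z_{j-1}>e^{-N}$ and $D_{j-1}\le e^{-m_0k/2}$, let

$$Y_j=\min\{N,\log_+(Z_{j-1}/Z_j)\}.$$

Otherwise let $Y_j=0$. In the first case, the normalized restriction of $\nu$ to $F_{j-1}$ has $I_1=D_{j-1}/Z_{j-1}^2\le e^{-4N}$. The ratio $Z_j/Z_{j-1}$ is the variable $h(\zeta)$ associated with that measure.

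By Lemma 4.1, conditionally on the past, $\Pr(Y_j\ge\lambda)\le Ce^{-c\sqrt\lambda}$. Let $\theta=c/(2\sqrt N)$. Then $\theta Y_j\le\frac c2\sqrt{Y_j}$, so the conditional mean of $e^{\theta Y_j}$ is at most $1+C\theta$. For large $m_0$ it follows that

$$\Pr\Big(\sum_{j\le k}Y_j\ge N\Big)\le e^{C\theta k-\theta N}\le\tfrac14e^{-\sqrt k}.$$

Outside the two exceptional events, induction on $j$ gives $Z_j\ge\exp(-\sum_{i\le j}Y_i)>e^{-N}$ for all $j\le k$. ∎

**Proof of Theorem 1.4.** The first part follows from Lemma 3.2, applied to increasing finite subsets with dense union. Indeed, $\log(ev/\varepsilon)\le k+1$ when $v\le1$.

For the second part we choose absolute constants in the following order: a small $\delta_0$, a large integer $m\ge m_0(\delta_0)$, and $L=\sqrt m\,\delta_0^{-m/2}$. The constants $c,C$ below depend on none of them. Assume that $v_k(T,\varepsilon)>L$, and put

$$K=mk,\qquad\eta=\varepsilon/\sqrt m,\qquad\Phi(x)=\min\big\{1,\max\{(x\sqrt m/L)^k,\,x^K\}\big\}.$$

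Take a measure satisfying (1) with $v=L$, and divide its profiles by $\sqrt m$. They become $\eta$-profiles that satisfy (2) with $U=1$.

Apply Proposition 2.2, and let $\lambda$ be the conditional law of $y=Mt$ given $M$. Note that $\log(1/\eta)\le2K$. Apply Markov's inequality at each dyadic scale between $\eta$ and $1$. With probability at least $1-Ce^{-K}$,

$$\lambda\{\sqrt K/10\le|y|\le C\sqrt K\}\ge\tfrac12,\qquad(\lambda\otimes\lambda)\{|y-y'|\le\delta\sqrt K\}\le C^K\Phi(\delta)\quad(\delta\ge\eta).$$

Fix such an $M$. Cover the shell by $C^K$ balls of radius $\sqrt K/40$ centered in it. Cut each ball into slabs of thickness $\eta\sqrt K$, orthogonal to the unit vector $e$ pointing towards its center. One of the pieces has $\lambda$-measure at least $C^{-K}$.

On that piece write $y=\langle y,e\rangle(e+x)$ with $x\perp e$. Then $|x|\le1$ and $|y-y'|\le C\sqrt K(\eta+|x-x'|)$. Let $\nu$ be the law of $x$ under $\lambda$ conditioned on the piece. It satisfies

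$$(\nu\otimes\nu)\{|x-x'|\le\delta\}\le C^K\Phi(\delta)\qquad(\delta\ge\eta).$$

For large $m$ we have $\eta\le\delta_0$. For $\delta\le\delta_0$ we have $\delta^{-k}\Phi(\delta)\le\delta_0^{K/2}$. Summing over the dyadic scales between $\eta$ and $\delta_0$, we obtain

$$I_k(\nu)\le C^K\delta_0^{K/2}\le e^{-K},$$

provided that $\delta_0$ is small enough.

Let $H$ be an independent $k\times K$ gaussian matrix with rows $H_i$. Apply Lemma 4.2, taking $g_i$ to be the projection of $H_i$ onto $e^\perp$ and $\zeta_i=-\langle H_i,e\rangle$. With probability at least $1-\frac12e^{-\sqrt k}$, there is $t\in T$ with

$$|HMt|\le C\eta\sqrt{kK}.$$

For large $m$, the least singular value of $H$ is at least $\sqrt K/2$ with probability at least $1-e^{-cK}$. The matrix $(HH^T)^{-1/2}H$ has orthonormal rows and is independent of $M$. Hence $\Gamma=(HH^T)^{-1/2}HM$ is a $k\times n$ gaussian matrix, and

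$$|\Gamma t|\le C\eta\sqrt k\le\varepsilon\sqrt k$$

for large $m$. The exceptional probabilities add up to at most $\frac12e^{-\sqrt k}+Ce^{-cK}\le e^{-\sqrt k}$. ∎

**Proof of Corollary 1.6.** Since $k\ge2s$, a $k\times s$ gaussian matrix has least singular value at most $x\sqrt k$ with probability at most $(Cx)^{k-s+1}$; see [8, Proposition A.3]. A union bound over the $\binom ns$ supports gives the lower estimate with probability at least $1-e^{-k}$.

For the upper estimate put

$$q=\lfloor n/s\rfloor,\qquad Q=q^{s/k},\qquad\theta=(s-1)/k,\qquad\varepsilon=C_1Q^{-1/(1-\theta)},$$

where $C_1$ is a large constant. Then $\varepsilon\sim(s/n)^{s/(k-s+1)}$. Under our assumptions $Q$ is large and $e^{-k}\le\varepsilon\le1$.

The set $\{a\in S^{s-1}:\min_ia_i\ge1/(2\sqrt s)\}$ contains the radial projection of $[1,2]^s$, so its normalized measure is at least $c^s$. Choose $a$ uniformly from a maximal $\varepsilon$-separated subset of it. Take $s$ disjoint blocks of $q$ coordinates, and place $a_i$ at an independent, uniformly chosen position in the $i$-th block. Let $\mu$ be the law of the resulting vector.

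If two such vectors are within distance $r<1/2$, then so are their coefficient vectors, and their positions differ in at most $2r^2s$ blocks. A volume comparison on $S^{s-1}$ gives

$$\mu(B(t,r))^{1/k}\le C(\varepsilon+r)^\theta Q^{2r^2-1}.$$

Let $L\ge1$ be the constant of Theorem 1.4(2), and take $R(r)=\varepsilon+2L\min\{r,1/2\}$. Then (1), with $v=L$, is clear for $r\ge1/2$. For $r<1/2$ it suffices that

$$(\varepsilon+r)^{1-\theta}Q^{1-2r^2}\ge CLe^{4L^2}.$$

The left-hand side is at least $c\sqrt{C_1}$ if $r\le Q^{-1/4}$, and at least $Q^{1/4}$ otherwise. So the inequality holds when $C_1$ and $Q$ are large. Thus $v_k(T,\varepsilon)\ge L$, and Theorem 1.4 completes the proof. ∎
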